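# Minimax Estimation of Regression Coefficients When Each Observation Has Its Own Unknown Variance

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Consider a linear model with $n$ observations and $p$ coefficients. The errors are independent and normal, and their $n$ variances are unknown and unrestricted. The coefficients are to be estimated under a known positive definite quadratic loss. Call the design connected if its hat matrix cannot be permuted into block diagonal form. We prove that, for every connected design with $p\ge3$ and $n\ge5$, some estimator has smaller exact risk than least squares at all values of the coefficients and the variances. Neither bound can be lowered. In particular, least squares is admissible in the additive $2\times2$ layout ($p=3$, $n=4$), although it is inadmissible in some other connected designs of that size. For designs in general position with $n>p\ge21$, normality can be replaced by symmetry and finite variance. The dominating estimators are obtained by an existence argument, with constants that depend on the design.

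AMS subject classification: Primary 62C15; secondary 62C20, 62J07.

Key words and phrases: Unknown covariance matrix, heteroskedasticity, least squares, quadratic loss, minimax estimator, admissibility.

## 1. INTRODUCTION

Let $y:n\times1$ follow the model

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2), \tag{1}$$

where $X:n\times p$ is known and has rank $p$, while $\beta$ and the $\sigma_i>0$ are unknown. Let $\delta_0=(X'X)^{-1}X'y$ be the least squares estimator, and let $V$ be its covariance matrix. For a known positive definite $Q$, an estimator $\delta$ incurs the loss

$$(\delta-\beta)'Q(\delta-\beta)/\operatorname{tr}(QV). \tag{2}$$

The risk of $\delta_0$ is identically 1. Since $\delta_0$ is minimax when $\Sigma=I$ is known, it is minimax here, and so is any estimator that dominates it.

Gleser [10] asked whether the improvements of Stein [17] and James and Stein [15] survive when $Q$ is arbitrary and the covariance matrix of the usual estimator is unknown. He obtained them under a known lower bound on a characteristic root, and showed that his estimators fail without it. The bound was later removed in [2], [11] and [12]. Berger and Bock [1] treated independent coordinates with unknown variances, and Chételat and Wells [8] treated a singular covariance estimate under invariant loss.

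All of these papers use a Wishart or chi-squared estimate of the covariance that is independent of the estimator being improved. Model (1), the normal case of heteroskedasticity of unknown form (White [18]), supplies nothing of the kind. The residuals are generally correlated with $\delta_0$. When $n=p+1$, their distribution determines only one linear combination of the $n$ variances.

Outside the Wishart setting, Hansen [13, 14] proves dominance in asymptotic risk. Fathi, Goldstein, Reinert and Saumard [9] give finite-sample results for nonnormal errors, with the shrinkage tuned from information about the error law. Bryan, Zhou and Li [7] describe which fixed weights improve on least squares for given variances. These results do not decide whether $\delta_0$ is admissible in (1).

Let $P=X(X'X)^{-1}X'$. We say that the design *splits* if some ordering of the observations makes $P$ block diagonal with at least two blocks. After a reparametrization, the model then consists of separate regressions that share no observation and no coefficient. Otherwise the design is *connected*. A design is in *general position* if every $p$ rows of $X$ are linearly independent; such a design is connected when $n>p$. Section 2 proves the following.

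THEOREM 1. *In model (1), let the design be connected, with $p\ge3$ and $n\ge5$. For every $Q$ there are a continuous estimator $\delta$ and a constant $c=c(X,Q)>0$ such that*

$$\operatorname{Risk}(\delta;\beta,\Sigma)\le 1-\frac{c\,\operatorname{tr}\Sigma}{|X\beta|^2+\operatorname{tr}\Sigma},\qquad\text{all }\beta,\ \text{all }\Sigma. \tag{3}$$

*Thus $\delta$ is minimax and $\delta_0$ is inadmissible.*

No bound on the variances or the leverages is needed. For $p\ge4$, one residual degree of freedom suffices. For a fixed design, the saving in (3) has the same order as the James–Stein saving under equal variances. By rescaling the rows of $X$, the theorem also applies to weighted least squares with any fixed positive weights. The proof uses compactness and gives no numerical value for $c$.

The condition $p\ge3$ is necessary. For $p\le2$, admissibility at $\Sigma=I$ [17] and strict convexity force any estimator as good as $\delta_0$ to equal it almost everywhere. Section 3 shows that $n\ge5$ cannot be dropped either. For example, among additive two-way layouts with one observation per cell and at least two levels per factor, least squares is admissible exactly in the $2\times2$ case. A version of Theorem 1 for symmetric errors is given at the end of Section 2.

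Several of our tools are classical. Expansion of the risk at large parameter values goes back to Stein [17] and was developed by Brown [6]. Brown [5] used nonspherical shrinkage to satisfy a family of risk inequalities at once. That inadmissibility does not depend on $Q$ was observed by Shinozaki [16]. The admissibility proof uses the method of Blyth [3], with a cutoff suggested by the recurrence theory of Brown [4].

## 2. PROOF OF THEOREM 1

Let $L$ be the column space of $X$, let $R=L^\perp$, and let $\nu=n-p$. Write

$$\mu=X\beta,\qquad b=P\varepsilon,\qquad x=Py=\mu+b,\qquad r=y-x=\varepsilon-b.$$

The letters $c$ and $C$ denote positive constants whose values may change. "Homogeneous" means positively homogeneous.

Every estimator can be written as $\delta=\delta_0-Q^{-1}X'g(y)$ with $g(y)\in L$. If its risk is finite, then

$$\operatorname{tr}(QV)\,[1-\operatorname{Risk}(\delta)]=2E[\varepsilon'g]-E[g'XQ^{-1}X'g]. \tag{4}$$

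It is therefore enough to find a continuous $g$ such that, for all $\mu\in L$ and all $\sigma=(\sigma_1,\dots,\sigma_n)$,

$$E[\varepsilon'g]\ge\frac{c|\sigma|^4}{|\mu|^2+|\sigma|^2},\qquad E|g|^2\le C\,E[\varepsilon'g]<\infty. \tag{5}$$

Since $\operatorname{tr}(QV)\le C|\sigma|^2$, a small multiple of $g$ then gives (3).

We first reduce (5) to a condition on prior distributions for $\sigma$. With Theorem 2 in view, let $\varepsilon_i=\sigma_iZ_i$, where the $Z_i$ are independent and are either all standard normal or all uniform on $\{-1,1\}$. We allow zero variances, so that

$$\Omega=\{\sigma:\ \sigma_i\ge0,\ |\sigma|=1\}$$

is compact. Call a probability measure $\pi$ on $\Omega$ *$\gamma$-balanced* if

$$\int E_\sigma[h(r)\,b]\,d\pi=0$$

for every continuous real function $h$ on $R$ that is homogeneous of degree $\gamma+1$. Under such a prior, no correction of that degree based on the residuals gives a first-order improvement. Put

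$$A_\gamma(\pi)=\int E_\sigma[\,|r|^\gamma bb'\,]\,d\pi .$$

The condition we need is the following, in which $\nabla F$ is the Jacobian matrix.

**H($\gamma$).** There is a $C^1$ map $F:L\setminus\{0\}\to L$, homogeneous of degree $1-\gamma$, such that $\operatorname{tr}[A_\gamma(\pi)\nabla F(u)]>0$ for every unit vector $u\in L$ and every $\gamma$-balanced $\pi$.

LEMMA 1. *Suppose that $\Pr_\sigma(b\ne0,\ r\ne0)>0$ for every $\sigma\in\Omega$, and that H($\gamma$) holds for every $\gamma\in[1,2]$. Then (5) holds for some continuous $g$ that is homogeneous of degree one and vanishes on $L$.*

*Proof.* We write $\hat x=x/|x|$. The plan is to start from a correction of order $|x|^{1/2}$, for which $E[\varepsilon'g]$ is always positive, and to deform it slowly into one of order $|x|^{-1}$.

*Step 1.* Let $f$ be a $C^1$ map from the unit sphere of $L$ into $L$. Let $\psi$ be a continuous map from the product of the unit spheres of $L$ and $R$ into $L$. For $\gamma\in[\frac12,2]$, put $F(x)=|x|^{1-\gamma}f(\hat x)$ and

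$$J(\gamma,u,\sigma;f,\psi)=E_\sigma\big[\,|r|^\gamma\,b'\nabla F(u)b+|r|^{\gamma+1}\,b'\psi(u,\hat r)\big].$$

This is linear in $(f,\psi)$ and continuous in $(\gamma,u,\sigma)$. We claim that for each $\gamma$ some pair $(f,\psi)$ makes $J$ positive for all $u$ and $\sigma$.

If $\gamma<1$, take $f(u)=u$ and $\psi=0$. Then $J\ge(1-\gamma)E[|r|^\gamma|b|^2]>0$.

If $\gamma\ge1$, take $f$ from H($\gamma$) and fix $u$. As $\psi(u,\cdot)$ varies, the functions $\sigma\mapsto J$ form an affine subspace of $C(\Omega)$. Suppose that it contained no strictly positive function. The separation theorem would give a probability measure $\pi$ with $\int J\,d\pi\le0$ for every $\psi$. This $\pi$ would be $\gamma$-balanced and would contradict H($\gamma$). Hence some $\psi(u,\cdot)$ works at $u$, and by continuity it works near $u$. A partition of unity in $u$ proves the claim.

A pair that works at $\gamma$ also works near $\gamma$. A smooth partition of unity in $\gamma$ therefore gives pairs $(f_\gamma,\psi_\gamma)$, smooth in $\gamma$, with $f_{1/2}(u)=u$, $\psi_{1/2}=0$ and

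$$J(\gamma,u,\sigma;f_\gamma,\psi_\gamma)>0,\qquad\text{all }\gamma\in[\tfrac12,2],\ u,\ \sigma. \tag{6}$$

*Step 2.* Fix a smooth $\Gamma:\mathbb R\to[\frac12,2]$ that equals $\frac12$ on $(-\infty,1]$ and $2$ on $[2,\infty)$. For a positive integer $k$, set

$$\gamma_k(t)=\Gamma(t/k),\qquad w_k(t)=\exp\Big(-\int_0^t\gamma_k(s)\,ds\Big).$$

With $t=\log(|x|/|r|)$, define $g_k=G_k+H_k$, where

$$G_k(x,r)=w_k(t)\,|x|\,f_{\gamma_k(t)}(\hat x),\qquad H_k(x,r)=w_k(t)\,|r|\,\psi_{\gamma_k(t)}(\hat x,\hat r). \tag{7}$$

Both terms are set to zero if $x=0$ or $r=0$. For $t\le k$ we have $g_k=|r|^{1/2}x/|x|^{1/2}$. Also $|g_k|\le C|x|^{1/2}|r|^{1/2}$ everywhere, uniformly in $k$. In particular, $g_k$ is continuous.

We show that for some $k$,

$$\inf_{\mu\in L,\ \sigma\in\Omega}\ \frac{E[b'g_k]}{w_k(\log^+|\mu|)}>0. \tag{8}$$

If not, choose $(\mu_k,\sigma^{(k)})$ at which the ratio is at most $1/k$. Passing to a subsequence, assume that $\sigma^{(k)}\to\sigma$ and that either $\mu_k\to\mu$ or $|\mu_k|\to\infty$. Use the same $Z$ for every $k$.

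In the first case, dominated convergence and the symmetry of $\varepsilon$ give

$$E[b'g_k]\to\tfrac12E_\sigma\big[|r|^{1/2}\,b'\{F_0(\mu+b)-F_0(\mu-b)\}\big],\qquad F_0(x)=x/|x|^{1/2}.$$

The limit is positive, because $F_0$ is the gradient of a strictly convex function. The denominator in (8) is at most 1, so this is a contradiction.

In the second case, put $t_k=\log|\mu_k|$. We may assume that $\hat\mu_k\to u$ and $\gamma_k(t_k)\to\gamma$. The event $|b|>|\mu_k|/2$ contributes $o(|\mu_k|^{-2})$ to $E[b'g_k]$. Since $w_k(t_k)\ge|\mu_k|^{-2}$, we may discard it. As $G_k$ is even in $r$, symmetry allows us to replace $b'g_k$ by

$$\frac12\int_{-1}^1b'\,\nabla_xG_k(\mu_k+sb,r)\,b\,ds+b'H_k(\mu_k+b,r). \tag{9}$$

Differentiation of (7) gives

$$\nabla_xG_k=w_k(t)\,[\nabla F_{\gamma_k(t)}(\hat x)+O(1/k)],\qquad\text{where }F_\gamma(x)=|x|^{1-\gamma}f_\gamma(\hat x).$$

At the points $x=\mu_k+sb$ we have $e^{t_k-t}\le2|r|$, and so

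$$w_k(t)/w_k(t_k)\le C(|r|^{1/2}+|r|^2).$$

For fixed $Z$, this ratio tends to $|r|^\gamma$, since $\gamma_k'=O(1/k)$. By dominated convergence in (9), the ratio in (8) tends to $J(\gamma,u,\sigma;f_\gamma,\psi_\gamma)$. This is positive by (6), which is again a contradiction.

*Step 3.* Fix $k$ satisfying (8), and let $g=g_k$. For $t\ge0$, $w_k(t)$ lies between two positive multiples of $e^{-2t}$. Since $\varepsilon'g=b'g$, it follows that $E[\varepsilon'g]\ge c/(1+|\mu|^2)$ for $\sigma\in\Omega$. It also follows that

$$|g|\le\frac{C|r|^2}{|x|+|r|}\le\frac{C|\varepsilon|^2}{|\mu|+|\varepsilon|},$$

where the last step is checked separately for $|\mu|\le2|\varepsilon|$ and $|\mu|>2|\varepsilon|$. Hence $E|g|^2\le C/(1+|\mu|^2)$. Homogeneity now gives (5) for all $\sigma$. ∎

We return to normal errors. The next lemma shows that, with one or two residual degrees of freedom, a balanced prior must mimic equal variances. Note that in a connected design no coordinate vector lies in $L$ or in $R$. Thus $b$ and $r$ are almost surely nonzero for every $\sigma\in\Omega$.

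LEMMA 2. *Let the errors be normal and the design connected, with $\nu\in\{1,2\}$. Let $\pi$ be $\gamma$-balanced, $\gamma\in[1,2]$, and put $v=E_\sigma|r|^2/\nu$. Then, for $\pi$-almost every $\sigma$, the covariance of $r$ is $v$ times the identity on $R$. Moreover, $\int v^{\gamma/2}\Sigma\,d\pi$ is a multiple of $I_n$.*

*Proof.* Take a unit vector $\xi\in R$, and put $S=\xi'\Sigma\xi$. Regression of $\varepsilon$ on $\xi'\varepsilon$ gives

$$E[\,|\xi'\varepsilon|^\gamma\varepsilon\varepsilon'\,]=E|Z_1|^\gamma\cdot S^{\gamma/2}\,(\Sigma+\gamma\,\Sigma\xi\xi'\Sigma/S),$$

which is read as zero if $S=0$. Define

$$\bar\Sigma=\int S^{\gamma/2}\Sigma\,d\pi,\qquad \Lambda=\int S^{\gamma/2-1}\Sigma\xi\xi'\Sigma\,d\pi,\qquad M=\bar\Sigma+\gamma\Lambda.$$

Balance, applied to $h(r)=|\xi'r|^\gamma\,\zeta'r$ with $\zeta\in R$, shows that $M$ maps $R$ into $R$. Since $M\xi=(1+\gamma)\bar\Sigma\xi$, we obtain

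$$\bar\Sigma\xi\in R. \tag{10}$$

If $\nu=1$, then $S=v$ and $\xi$ has no zero coordinate. As $\bar\Sigma$ is diagonal, (10) proves the lemma.

Now let $\nu=2$. The projections of the coordinate vectors onto $R$ are nonzero. Group the observations into classes $a$ according to the line spanned by this projection. Let $\eta_a$ be a unit vector on the line of class $a$, and let $\xi_a\in R$ be a unit vector orthogonal to it. The coordinates of $\xi_a$ vanish exactly on class $a$, and those of $\eta_a$ are nonzero there.

Put $w_a=\sum_{i\in a}\eta_{a,i}^2$. Then $0<w_a<1$, since $w_a=1$ would give $\eta_a$ and $\xi_a$ disjoint supports and split the design. On $R$ we have $\sum w_a\eta_a\eta_a'=I$. Consequently $\sum w_a=2$, there are at least three classes, and $\sum w_a\xi_a\xi_a'=I$ on $R$. With $S_a=\xi_a'\Sigma\xi_a$, this gives

$$\eta_a'\Sigma\eta_a=2v-S_a,\qquad \sum_aw_a(v-S_a)=0. \tag{11}$$

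Apply the first paragraph with $\xi=\xi_a$. The vector in (10) vanishes on class $a$, so it is a multiple of $\xi_a$. Hence

$$\bar\Sigma_{ii}=\xi_a'\bar\Sigma\xi_a,\qquad i\notin a.$$

For $i\in a$, the $i$th row of $\Lambda$ is zero. Expanding $M\eta_a\in R$ in the basis $\eta_a,\xi_a$ and reading off its $i$th coordinate, we find

$$\bar\Sigma_{ii}=\eta_a'M\eta_a\ge\eta_a'\bar\Sigma\eta_a,\qquad i\in a.$$

Therefore

$$\eta_a'\bar\Sigma\eta_a\ge w_a\,\eta_a'\bar\Sigma\eta_a+(1-w_a)\,\xi_a'\bar\Sigma\xi_a,$$

and so $\eta_a'\bar\Sigma\eta_a\ge\xi_a'\bar\Sigma\xi_a$. By (11), this says that $\int S_a^{\gamma/2}(v-S_a)\,d\pi\ge0$. Summing with weights $w_a$, and using (11) again,

$$\int\sum_aw_a\,(S_a^{\gamma/2}-v^{\gamma/2})(v-S_a)\,d\pi\ge0.$$

Each summand is negative unless $S_a=v$. Thus $S_a=v$ for every $a$, almost surely. A quadratic form on a plane is determined by its values on three lines, which proves the first assertion.

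The matrix $\bar\Sigma$ now equals $\int v^{\gamma/2}\Sigma\,d\pi$ for every $a$. Its diagonal entries off class $a$ equal $\int v^{1+\gamma/2}d\pi$. Letting $a$ vary proves the second assertion. ∎

Under the hypotheses of Lemma 2, we can compute $A_\gamma(\pi)$. Put $D=\Sigma/v$, and let $\tilde E$ be expectation under the probability measure proportional to $v^{1+\gamma/2}\pi$. Then $\tilde ED=I_n$. Regress $b$ on $r$, and use $E[|r|^\gamma rr']=(1+\gamma/\nu)\,v\,E|r|^\gamma\cdot I$ on $R$. The result is that, as an operator on $L$ and up to a positive factor,

$$A_\gamma(\pi)=I+\frac\gamma\nu K,\qquad K=\tilde E\,[PD(I_n-P)DP],\qquad 0\le K\le I. \tag{12}$$

The bound $K\le I$ holds because the covariance of $E(b\mid r)$ is at most that of $b$, and $\tilde E[PDP]=P$.

LEMMA 3. *Let the errors be normal and the design connected, with $\nu\in\{1,2\}$ and $n\ge5$. Then H($\gamma$) holds for every $\gamma\in[1,2]$.*

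*Proof.* First try $F(x)=x/|x|^\gamma$, for which $\nabla F(u)=I-\gamma uu'$. By (12), the relevant trace is

$$p-\gamma+\frac\gamma\nu\big[(\operatorname{tr}K-u'Ku)-(\gamma-1)u'Ku\big]\ \ge\ p-\gamma-\frac{\gamma(\gamma-1)}\nu\ \ge\ n-5. \tag{13}$$

It can vanish only if $n=5$, $\gamma=2$ and $K=uu'$.

Suppose that $K=uu'$, and put $z=(I_n-P)Du$. Almost surely $PD$ maps $R$ into the span of $u$. By Lemma 2, it follows that

$$D\xi=\xi+(z'\xi)u,\qquad\text{all }\xi\in R. \tag{14}$$

Furthermore, $(u-z)'D(u-z)=u'Du-|z|^2$. This quantity is nonnegative and has expectation $1-u'Ku=0$. Since $\tilde E|z|^2=1$, there is a $D$ for which (14) holds, $z\ne0$, and

$$Du=Dz=z+|z|^2u. \tag{15}$$

Let $\nu=2$, and choose a nonzero $\xi\in R$ orthogonal to $z$. By (14), $D_{ii}=1$ on the support of $\xi$. By (15), $u_i=z_i=0$ there. Then $R$ is spanned by two vectors with disjoint supports, and the design splits. So the trace in (13) never vanishes when $\nu=2$.

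Let $\nu=1$, with $R$ spanned by $\xi$. By (15), $u_i=z_i$ if $D_{ii}>0$, and $u_i=-z_i/|z|^2$ if $D_{ii}=0$. Thus the ratios $u_i/\xi_i$ take at most two values. Together with $u'\xi=0$ and $|u|=1$, this confines $u$ to a finite set $U_0$.

Choose a smooth field $G$, homogeneous of degree $-1$, which equals $(x-(u'x)u)/|x|^2$ near each $u\in U_0$. At these points,

$$\operatorname{tr}[(I+2uu')\nabla G(u)]=\operatorname{tr}[(I+2uu')(I-uu')]=3.$$

The set of possible pairs $(u,K)$ is compact, because the balanced priors form a weakly compact set. On it the trace for $x/|x|^2$ is nonnegative, and the trace for $G$ is positive wherever the former vanishes. Hence $F=x/|x|^2+\alpha G$ satisfies H(2) for small $\alpha>0$. ∎

It remains to pass to an arbitrary connected design. For a set $T$ of observations, let $L_T\subset\mathbb R^T$ consist of the restrictions to $T$ of the vectors of $L$. Its orthogonal complement consists of the linear relations among the rows of $X$ in $T$. The lemmas involve a design only through its column space, so they can be applied to $L_T$.

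We claim that *every observation $i$ lies in a set $T$ with $|T|\ge5$ such that $L_T$ is connected and has codimension one or two.*

Choose a basis of the rows of $X$ that contains row $i$. For each row $j$ outside the basis, let $B_j$ be the set of basis rows that occur in its expansion. Then $B_j\cup\{j\}$ is a *circuit*, that is, a minimal dependent set of rows. A circuit is connected and has codimension one. If $B_j$ meets $B_k$, with $k\ne j$, then $B_j\cup B_k\cup\{j,k\}$ has codimension two. It is also connected, because a circuit must lie within one block of any splitting.

Since the whole design is connected and $p\ge3$, some $B_j$ contains $i$ and at least one other row. There are three cases.

- If $|B_j|\ge4$, take $T=B_j\cup\{j\}$.
- If $|B_j|=3$, some other $B_k$ meets $B_j$. Otherwise these four rows would split off, as $n\ge5$.
- If $|B_j|=2$, some $B_k$ meets $B_j$ without being contained in it. Otherwise a block of rank two would split off, as $p\ge3$.

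In the last two cases take $T=B_j\cup B_k\cup\{j,k\}$. This proves the claim.

Lemmas 1 and 3 give a function of $y_T$, with values in $L_T$, that satisfies (5) for the observations in $T$. Lift it to a function $g^{(i)}$ with values in $L$, using a fixed linear right inverse of the restriction map. The errors outside $T$ have mean zero and are independent of $y_T$, so they contribute nothing to $E[\varepsilon'g^{(i)}]$. Hence

$$E[\varepsilon'g^{(i)}]\ge\frac{c\,\sigma_i^4}{|\mu|^2+|\sigma|^2},\qquad E|g^{(i)}|^2\le C\,E[\varepsilon'g^{(i)}].$$

The sum $g=\sum_ig^{(i)}$ satisfies (5), and Theorem 1 is proved. ∎

Since $s\mapsto s^2/(|\mu|^2+s)$ is convex, (5) can be averaged over $\sigma$. Thus (3) also holds when $\varepsilon_i=\sigma_iZ_i$, with $Z$ standard normal and $\sigma$ any square integrable random vector independent of $Z$. If the circuits are long enough, symmetry alone suffices.

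THEOREM 2. *Suppose that every row of $X$ lies in a circuit with at least 22 rows, as is the case in general position with $n>p\ge21$. Then one estimator satisfies (3) for all $\beta$ and all error distributions that have a finite covariance matrix $\Sigma\ne0$ and are invariant under sign changes of the individual coordinates.*

*Proof.* Conditioning on the $|\varepsilon_i|$ reduces the problem to random signs $Z_i$. By the lifting argument above, we may assume that the design is a single circuit with $n\ge22$. Let the unit vector $\xi$ span $R$, and put $\rho=\xi'\varepsilon$.

We check the first hypothesis of Lemma 1. Choosing the signs of $\varepsilon$ to match those of $\xi$ makes $r\ne0$. If this also makes $b=0$, then $\varepsilon=\xi$, and reversing a coordinate of smallest modulus makes both $b$ and $r$ nonzero.

Let $\pi$ be $\gamma$-balanced, and put $M=\int E[|\rho|^\gamma\varepsilon\varepsilon']\,d\pi$. Then $M\xi=m\xi$ with $m>0$. For $z=\xi_i\varepsilon_i$, whose modulus is nonrandom,

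$$z^2E|\rho|^\gamma\le E[z\rho|\rho|^\gamma]\le(\gamma+1)z^2E|\rho|^\gamma .$$

The left inequality holds because $|\rho|$ is larger when $z$ and $\rho-z$ have the same sign. For the right inequality, write the middle term as

$$\tfrac12(\gamma+1)|z|\,E\int_{-|z|}^{|z|}|\rho-z+s|^\gamma ds$$

and use convexity. Integration over $\pi$ gives $m/3\le M_{ii}\le m$. Therefore

$$\operatorname{tr}A_\gamma(\pi)=\operatorname{tr}M-m\ge m(n/3-1).$$

A linear combination $W$ of random signs satisfies $EW^4\le3(EW^2)^2$. With $S=E\rho^2$, Hölder's inequality then yields

$$E|\rho|^\gamma\ge3^{\gamma/2-1}S^{\gamma/2},\qquad E[|\rho|^\gamma(u'\varepsilon)^2]\le3^{\gamma/4+1/2}S^{\gamma/2}\sum_iu_i^2\sigma_i^2 .$$

For a unit vector $u$, it follows that

$$\gamma\,u'Mu\le\gamma\,3^{3/2-\gamma/4}\sum_iu_i^2M_{ii}\le6m.$$

Hence $\operatorname{tr}[A_\gamma(\pi)(I-\gamma uu')]\ge m(n/3-7)>0$. So H($\gamma$) holds with $F=x/|x|^\gamma$, and Lemma 1 applies. ∎

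## 3. THE CASE OF FOUR OBSERVATIONS

The only connected designs with $p\ge3$ that Theorem 1 omits have $p=3$ and $n=4$. Here $R$ is spanned by a unit vector $\xi$ with no zero coordinate, and the leverages are $1-\xi_i^2$. With equal but unknown variances, least squares is inadmissible in all of these designs [15]. In model (1), the answer depends on $\xi$.

THEOREM 3. *In model (1), let $p=3$ and $n=4$, and let $Q$ be arbitrary.*

(i) *If $|\xi_i|=\frac12$ for all $i$, as in the additive $2\times2$ layout, then $\delta_0$ is admissible.*

(ii) *For each $\kappa>0$ there is $\kappa'>0$ such that the conclusion of Theorem 1 holds whenever $0<|\xi_1|\le\kappa'$ and $|\xi_2|,|\xi_3|,|\xi_4|\ge\kappa$.*

*Proof of (i).* After changing signs of observations, $\xi=\frac12(1,1,1,1)'$. Identify $y$ with $(x,\rho)$, where $\rho=\xi'y$, and let $\varphi_\tau$ be the $N(0,\tau^2)$ density.

Suppose that $\delta_0-Q^{-1}X'g$ is as good as $\delta_0$. By (4), after multiplying $g$ by a positive constant,

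$$E|g|^2\le E[b'g],\quad\text{and hence}\quad E|g|^2\le E|b|^2, \tag{16}$$

for all $\mu$ and all positive variances. We show that (16) forces $g=0$ almost everywhere. The constants below do not depend on $g$, nor on the parameters $\lambda$, $a$, $N$ introduced in Step 2.

Write $\langle\mu\rangle=(1+|\mu|^2)^{1/2}$. Taking $\Sigma=\tau^2I$ in (16) and integrating against $\langle\mu\rangle^{-4}$ gives

$$\iint|g|^2\langle x\rangle^{-4}\varphi_\tau(\rho)\,dx\,d\rho\le C\tau^2,\qquad 0<\tau\le1. \tag{17}$$

*Step 1. Two variance patterns for each direction.* For a unit vector $u\in L$, let $e(u)=\sum_{i<j<k}u_iu_ju_k$. Let $t_-<0<t_+$ be the roots of $t^2-2e(u)t-\frac12=0$, and let $p_\pm$ be the probabilities that give these two points mean zero. Their variance is then $-t_+t_-=\frac12$. All four functions $t_\pm,p_\pm$ are smooth in $u$.

Put $s_i^\pm=1+2t_\pm u_i$. Using $\sum u_i=0$ and $|u|=1$, direct expansion gives

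$$s_1^+s_1^-=1+4e(u)u_1-2u_1^2=2(u_2u_3+u_2u_4+u_3u_4)^2+2(u_2^2u_3^2+u_2^2u_4^2+u_3^2u_4^2), \tag{18}$$

and similarly for the other coordinates. Since $p_+s_i^++p_-s_i^-=1$, we also have

$$s_i^\pm=p_\pm(s_i^\pm)^2+p_\mp s_i^+s_i^- .$$

Thus each $s_i^\pm$ is a finite sum of squares of smooth functions of $u$. By (18), it is positive except at finitely many $u$.

Add a third pattern, $t_0=0$. For $k\in\{0,+,-\}$ and $u=\hat\mu$, consider the covariance $\Sigma_k=\tau^2\operatorname{diag}(1+2t_ku_i)$. Under it $\rho\sim N(0,\tau^2)$, and

$$E(b\mid\rho)=t_k\rho\,u,\qquad E(bb'\mid\rho)=P\Sigma_kP+t_k^2(\rho^2-\tau^2)uu'. \tag{19}$$

The sums of squares let us write $\varepsilon$ as a linear function of a standard normal vector, with coefficients smooth in $u$. Separating $b-t_k\rho u$ from $\rho$, we can therefore represent the errors, for $|\mu|\ge1$, as

$$b=\tau\,\Gamma_k(\mu)\zeta,\qquad \rho=\tau\zeta_1.$$

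Here $\zeta$ is a standard normal vector of fixed dimension, and the derivatives of $\Gamma_k$ of order $j\le2$ are $O(\langle\mu\rangle^{-j})$. The matrix $\Gamma_0$ is constant and serves for all $\mu$. Extend $\Gamma_\pm$ smoothly to $|\mu|<1$, where these two patterns will receive no weight.

*Step 2. The prior.* Fix a smooth, positive, nonincreasing function $f$ on $[0,\infty)$ that is constant on $[0,1]$. We require that $sf(s)$ be nondecreasing, and constant for $s\ge2$. Put

$$q(s)=-s^{-2}\int_0^st^2f'(t)\,dt .$$

Then $q=0$ on $[0,1]$, and $0\le q\le f$ because $-tf'(t)\le f(t)$. Regard $f$ and $q$ as radial functions on $L$. Since $L$ has dimension three,

$$\operatorname{div}(q\,uu')=(q'+2q/|\mu|)\,u=-\nabla f. \tag{20}$$

Let $\lambda>0$ be small, and let $0<a\le1\le N$. For $0<\tau\le\lambda$ define

$$d=1+\log(\langle\mu\rangle/\tau),\qquad \chi=d^{-a}e^{-d^2/N^2},\qquad \ell=-\frac{\partial\log\chi}{\partial d}=\frac ad+\frac{2d}{N^2}.$$

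Give the three patterns the following densities in $(\mu,\tau)$:

$$\pi_\pm=\chi\,\tau^{-5}q\,(1-\tau^2/\lambda^2)\,p_\pm,\qquad \pi_0=\pi-\pi_+-\pi_-,\qquad\text{where }\pi=\chi\,\tau^{-5}f .$$

They are nonnegative, and their $\mu$-derivatives of order $j\le2$ are $O(\pi\,d^j\langle\mu\rangle^{-j})$. With $E_k$ denoting expectation at $(\mu,\Sigma_k)$, set

$$\mathcal I=\sum_k\iint\pi_k\,E_k|g|^2\,d\mu\,d\tau,\qquad \mathcal I_0=\iiint|g(x,\rho)|^2\,\pi(x,\tau)\,\varphi_\tau(\rho)\,dx\,d\rho\,d\tau .$$

The variances are positive for almost every $\mu$. So (16) and the decay of $\chi$ give

$$\mathcal I\le\sum_k\iint\pi_k\,E_k[b'g]\,d\mu\,d\tau<\infty. \tag{21}$$

*Step 3. Changing variables from $\mu$ to $x$.* Let $\omega_0$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\omega=\omega_0(\tau|\zeta|^2/\langle\mu\rangle)$. By (16) and the Cauchy–Schwarz inequality, inserting $\omega$ in the expectations in (21) changes their integral by at most

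$$C\iint\pi\,\tau^2(\tau/\langle\mu\rangle)^6\,d\mu\,d\tau\le C\lambda^4 .$$

Fix $\tau$, $\zeta$ and $k$, and put $\theta=\tau|\zeta|\,d/\langle\mu\rangle$. On the set $\tau|\zeta|^2\le8\langle\mu\rangle$ we have $\theta\le Cde^{-d/2}$, which is uniformly small when $\lambda$ is small. Multiplying $b(\mu)$ by $\omega_0(\tau|\zeta|^2/(4\langle\mu\rangle))$ leaves it unchanged near the support of $\omega$ and makes $\mu\mapsto x=\mu+b(\mu)$ a diffeomorphism of $L$. Along the segment from $\mu$ to $x$, the quantities $\pi$, $d$ and $\langle\cdot\rangle$ vary by bounded factors.

By the Jacobian formula and Taylor's theorem, this map carries the densities $\pi_k\omega$ and $\pi_k\omega b$ to

$$\pi_k\omega+O(\theta\pi)\qquad\text{and}\qquad \pi_k\omega b-\operatorname{div}(\pi_k\omega\,bb')+O(\tau|\zeta|\theta^2\pi), \tag{22}$$

with all functions now evaluated at $x$. Since $|1-\omega|+\langle x\rangle|\nabla\omega|\le C(\tau|\zeta|^2/\langle x\rangle)^2$, the second expression in (22) equals

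$$\pi_kb-\operatorname{div}(\pi_kbb')+O\big(\pi\,\tau^3d^2\langle x\rangle^{-2}(1+|\zeta|)^6\big), \tag{23}$$

where $b=\tau\Gamma_k(x)\zeta$.

The first expression in (22) implies

$$\mathcal I_0\le C\,\mathcal I+C\lambda^4. \tag{24}$$

To see this, consider first the region $\rho^2\le\tau\langle x\rangle/2$. Restrict the coordinates of $\zeta$ other than $\zeta_1$ to the unit ball. Then $\omega(x)=1$, and the three image densities sum to at least $\pi/2$. So this region contributes at most $C\mathcal I$ to $\mathcal I_0$. On the complementary region, $\varphi_\tau(\rho)\le C(\tau/\langle x\rangle)^6\varphi_{2\tau}(\rho)$. By (17), its contribution is at most $C\lambda^4$.

*Step 4. Cancellation.* Average (23) over $\zeta$ given $\rho$, and sum over $k$. By (19), the first term vanishes. The second becomes $-\operatorname{div}(\chi\mathcal A)$, where

$$\mathcal A=\tau^{-5}\big[\tau^2fI+\tfrac12(\rho^2-\tau^2)(1-\tau^2/\lambda^2)\,q\,uu'\big].$$

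From (20) and $\partial_\tau\varphi_\tau=\tau^{-3}(\rho^2-\tau^2)\varphi_\tau$, we get

$$\varphi_\tau(\rho)\operatorname{div}\mathcal A=-\nabla f\ \partial_\tau\big[\tfrac12(\tau^{-2}-\lambda^{-2})\varphi_\tau(\rho)\big].$$

For $\rho\ne0$, the bracket vanishes at both ends of $(0,\lambda]$. After an integration by parts in $\tau$, only terms containing a derivative of $\chi$ remain. We have

$$|\partial_\tau\chi|=\ell\chi/\tau,\qquad |\nabla\chi|\le\ell\chi/\langle x\rangle,\qquad |\nabla f|\le Cf/\langle x\rangle .$$

Consequently (21) yields

$$\mathcal I\le C\iiint|g|\,\pi\,\Big[\frac{\tau^2\ell}{\langle x\rangle}+\frac{\tau^3d^2}{\langle x\rangle^2}\Big]\Big(1+\frac{|\rho|}\tau\Big)^6\varphi_\tau(\rho)\,dx\,d\rho\,d\tau+C\lambda^4 .$$

By the Cauchy–Schwarz inequality, $\mathcal I\le C(\mathcal I_0\mathcal E)^{1/2}+C\lambda^4$, where

$$\mathcal E=\iint\chi\,\Big[\frac{\ell^2}{\tau\langle x\rangle^3}+\frac{\tau d^4}{\langle x\rangle^5}\Big]dx\,d\tau .$$

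Together with (24), this gives $\mathcal I_0\le C(\mathcal E+\lambda^4)$.

In the coordinates $\log\langle x\rangle$ and $\log(1/\tau)$, the first part of $\mathcal E$ is at most

$$C\int_1^\infty s^{1-a}e^{-s^2/N^2}\Big(\frac as+\frac{2s}{N^2}\Big)^2ds\le C(a+N^{-a}).$$

The second part is at most $C\lambda^2\log^4(1/\lambda)$. Letting $N\to\infty$ and then $a\to0$, we conclude that

$$\int_0^\lambda\!\!\iint|g|^2f(|x|)\,\tau^{-5}\varphi_\tau(\rho)\,dx\,d\rho\,d\tau\le C\lambda^2\log^4(1/\lambda). \tag{25}$$

*Step 5. Rescaling.* The function $\lambda g(y/\lambda)$ also satisfies (16). Applying (25) to it and changing variables gives

$$\int_0^1\!\!\iint|g|^2f(\lambda|x|)\,\tau^{-5}\varphi_\tau(\rho)\,dx\,d\rho\,d\tau\le C\lambda\log^4(1/\lambda).$$

Let $\lambda\to0$. By Fatou's lemma, $g=0$ almost everywhere. ∎

*Proof of (ii).* We first construct a field on $\mathbb R^2\times\mathbb R$ that works for every block diagonal matrix $A=\operatorname{diag}(A_1,a)$ with $I\le A\le3I$. Write $x=(v,z)$ and $m=(|v|^2+\eta^2z^2)^{1/2}$, where $\eta>0$ is small. Let

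$$F(x)=\big(v\,m^{-7/6}|x|^{7/6-\gamma},\ \ 60\,z\,m^{1-\gamma}|x|^{-1}\big).$$

This field is homogeneous of degree $1-\gamma$. On the unit sphere $\eta\le m\le1$, so that $\eta^2m^{-3}\le\eta^{1/6}m^{-7/6}$. Also $\operatorname{tr}A_1-\frac76\|A_1\|\ge\frac12$. For $\gamma\in[1,2]$, differentiation therefore gives

$$\operatorname{tr}(A\nabla F)\ge m^{-7/6}\big(\tfrac12-\tfrac52m^2-180\,\eta^{1/6}\big)+60|v|^2 .$$

Choose $\eta$ with $180\,\eta^{1/6}\le\frac18$. If $m^2\le\frac1{10}$, the first term is positive. Otherwise the first term is at least $-\frac52$, and the second is at least 3. The trace is thus always positive. By compactness, it stays positive for all matrices within some fixed distance of these block diagonal ones.

Now decompose $L$ into the plane $\{v\in L:v_1=0\}$ and its unit normal $e$ in $L$. In (12), $K=\tilde E[hh']$, where $h=PD\xi$ has coordinates $h_i=(D_{ii}-1)\xi_i$. Since $\tilde ED_{11}=1$, we have $\tilde E|h_1|\le2|\xi_1|$. Since $\xi'D\xi=1$, we have $|h_i|\le1/\kappa$ for $i\ge2$. Finally, $|e'h|=|h_1|(1-\xi_1^2)^{-1/2}$. Hence, for every unit vector $v$ in the plane,

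$$|e'Kv|\le\frac{2\sqrt3\,|\xi_1|}{\kappa\,(1-\xi_1^2)^{1/2}} .$$

For small $|\xi_1|$, the matrix $I+\gamma K$ is therefore uniformly close to its block diagonal part, which lies between $I$ and $3I$. So H($\gamma$) holds for all $\gamma\in[1,2]$, and Lemma 1 finishes the proof. ∎

We have not located the boundary between the two cases of Theorem 3. For a design that splits, the lifting argument of Section 2 shows that $\delta_0$ is inadmissible as soon as one connected block has rank at least three and at least five observations. Designs made entirely of smaller blocks, such as the one-way layout, are not settled in general here. In such designs the variances of different blocks can be of arbitrarily different orders without unbalancing a prior, so a different argument is needed.
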